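\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Wm}{\mathsf W}
\newcommand{\D}{\mathcal D}
\newcommand{\lng}{\mathrm{long}}
\newcommand{\sht}{\mathrm{short}}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Optimal Exponent of Self-normalized Gaussian Approximation\\ for Regenerative Processes with Fewer than Three Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banerjee and Alquier approximate the centred losses of a regenerative process by a Brownian motion, with almost sure error $o(n^{1/p})$ when the cycle lengths have a moment of order $p>2$. We determine how far this can be improved by running the Brownian motion on a clock computed from the cycles. For $2<p<3$, the optimal exponent is $\gamma=(3-p)/(2p-2)<1/p$. The sum of squared cycle lengths and the sum of squared cycle rewards both give error $O(n^\gamma\log^8n)$. Conversely, for every sequence $\rho_n=o(n^\gamma)$, we construct a process for which no additive clock and no coupling achieves error $O(\rho_n)$. The same exponent is optimal for approximating a centred i.i.d.\ sum $X_1+\dots+X_k$ by $W(X_1^2+\dots+X_k^2)$. Thus self-normalization improves the Koml\'os--Major--Tusn\'ady rate by a power of $n$, and we identify that power.
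\end{abstract}

\section{Introduction}

A strong approximation transfers pathwise properties of Brownian motion to a sum of observations. For bounded losses along a regenerative process, Banerjee and Alquier \cite[Theorem~7.1]{BA} obtain one with error $o(n^{1/p})$, assuming that the cycle lengths have a moment of order $p>2$. Their sums are divided by an empirical variance, but their Brownian motion runs in calendar time. The exponent $1/p$ then reflects a familiar obstruction: one cycle can move the sum by nearly $n^{1/p}$ in a time too short for a Brownian path to follow.

The Bernstein inequality in the same paper suggests another way to measure time. Its variance term is a sum of squared cycle lengths \cite[Corollary~3.1]{BA}. On this clock, a cycle that moves the sum by $x$ lasts a time at least of order $x^2$, which is ordinary behaviour for Brownian motion. No single cycle is an obstruction any more. We ask how much is gained, and whether another clock could gain more.

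For $2<p<3$, both questions are answered by the exponent
\begin{equation}
\gamma:=\frac{3-p}{2p-2}.
\end{equation}
Theorem~\ref{thm:upper} shows that self-normalizing clocks achieve error $n^\gamma$ up to a logarithmic factor. Theorem~\ref{thm:lower} shows that no clock which adds up a function of the cycles can guarantee any prescribed rate $o(n^\gamma)$. For example, at $p=5/2$ the exponent falls from $2/5$ to exactly $1/6$.

Here is a heuristic for $\gamma$. Cycles with reward of size $x$ may have frequency $x^{-p}$, so they fill a fraction $\varepsilon=x^{2-p}$ of the clock. They change the frequencies of path patterns of duration $x^2$ by a relative amount $\varepsilon$. Repairing this requires moving the path by $\varepsilon x=x^{3-p}$. However, there are only $n/x^2$ windows of that duration, and no repair is needed when $\varepsilon^2n/x^2$ is small. The largest scale that needs repair is therefore $x=n^{1/(2p-2)}$, and its cost is $n^\gamma$.

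The upper bound follows this picture. We insert the cycles one at a time at the start of a Brownian path, and after each insertion we correct only the short scales. The resulting process is not Brownian. We show that the uncorrected perturbations accumulate quadratically, so that its law is close to Wiener measure in relative entropy. The lower bound uses a nonnegative pattern statistic that is too large on the stretches between long cycles. No behaviour of the Brownian path during the long cycles can cancel this excess.

Subsection~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setup} defines the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. The proofs are in Section~\ref{sec:proofs}.

\subsection{Background and Related Literature}\label{sec:lit}

For i.i.d.\ sums and a deterministic clock, the optimal rate $o(n^{1/p})$ is due to Koml\'os, Major and Tusn\'ady \cite{KMT} and Major \cite{Major}; see \cite{WLR} for distribution-uniform versions. Merlev\`ede and Rio \cite{MR} treat geometrically ergodic Markov chains by regeneration. Bashtova and Shashkin \cite{BS} prove the rate $o(n^{1/p})$ for cumulative processes, which is the result used in \cite{BA}.

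Self-normalization is known to weaken moment assumptions. Examples include the moderate deviation theorem of Jing, Shao and Wang \cite{JSW}, recent bounds for the maximum of partial sums \cite{LSSX}, and Wasserstein bounds in the central limit theorem \cite{Wass}. Invariance principles in the domain of attraction of the normal law appear in \cite{CSW,CH}. The closest work to ours is that of Ra\v{c}kauskas and Suquet \cite{RS}, who use the running sum of squares as the time variable and prove weak convergence. For this clock and $2<p<3$, combining \cite{KMT,Major} with the Marcinkiewicz--Zygmund law and the modulus of continuity of Brownian motion gives error $O(n^{1/p}\sqrt{\log n})$. We know of no published improvement of this exponent, and of no matching lower bound.

Our construction uses several established ideas. Replacing one summand at a time is Lindeberg's method. Each correction removes a F\"ollmer drift \cite{Follmer}, taken in inverted time; related embeddings were used for central limit theorems in \cite{EMZ}. The principle that small independent changes of density add in squares goes back to Kakutani \cite{Kakutani}. Here the changes overlap and depend on one another, and Lemma~\ref{lem:entropy} supplies the required estimate. The passage to probability one uses Goldstein's coupling theorem \cite{Goldstein}. Laws with very sparse large atoms, as in our lower bound, are a standard source of counterexamples.

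\section{Statement of the problem and notations}\label{sec:setup}

We use the setting of \cite[Section~7]{BA}. The process starts at a regeneration time and consists of i.i.d.\ cycles $\mathcal C_j$ with positive integer lengths $\Delta_j$. A loss with values in $[0,1]$ is fixed, and $\Lambda_j$ is its total over cycle $j$. We assume $\E\Delta_1^p<\infty$ for some $p>2$. Put
\[
R:=\frac{\E\Lambda_1}{\E\Delta_1},\qquad X_j:=R\Delta_j-\Lambda_j,\qquad S_k:=\sum_{j\le k}X_j.
\]
Then $\E X_j=0$ and $|X_j|\le\Delta_j$. We assume $\sigma^2:=\E X_1^2>0$.

\begin{definition}
A \emph{cycle clock} is a sequence $V_k=T_1+\dots+T_k$, where $T_j=g(\mathcal C_j)$ for a measurable $g\ge0$, and $\E T_1=\sigma^2$. The function $g$ may depend on the law of the process. The clock is \emph{self-normalizing} if $|X_1|\le K\sqrt{T_1}$ almost surely for some constant $K$.
\end{definition}

Calendar time corresponds to $T_j=\sigma^2\Delta_j/\E\Delta_1$. Two self-normalizing clocks are
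\begin{equation}\label{eq:clocks}
T_j=X_j^2\qquad\text{and}\qquad T_j=\frac{\sigma^2}{\E\Delta_1^2}\,\Delta_j^2.
\end{equation}
The first can be computed under any hypothesized value of $R$. The second is observed, up to a constant factor.

A \emph{coupling} is any joint realization of the cycles and a standard Brownian motion $W$. No adaptedness is required. Its error is
\[
\D_n:=\max_{k\le n}|S_k-W(V_k)|.
\]
We index by cycles. The number of cycles completed by calendar time $n$ is almost surely asymptotic to $n/\E\Delta_1$, so this choice does not affect the rates. We write $\Wm$ for Wiener measure on $C[0,\infty)$, $\varphi_t$ for the $N(0,t)$ density, and $\KL$ for relative entropy. A random path inside $\KL$ stands for its law.

\section{Gaussian approximation on a self-normalizing clock}\label{sec:upper}

The upper bound only involves the pairs $(X_j,T_j)$, so we state it for general i.i.d.\ pairs.

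\begin{theorem}\label{thm:upper}
Let $2<p<3$. Let $(X_j,T_j)_{j\ge1}$ be i.i.d.\ in $\mathbb R\times[0,\infty)$, with
\[
\E X_1=0,\qquad \E X_1^2=\E T_1>0,\qquad |X_1|\le K\sqrt{T_1},\qquad \E T_1^{p/2}<\infty.
\]
There is a coupling with a standard Brownian motion such that, almost surely,
\[
\D_n=O(n^\gamma\log^8n).
\]
\end{theorem}

In particular, the theorem applies to every nondegenerate centred i.i.d.\ sequence with $\E|X_1|^p<\infty$, with $T_j=X_j^2$. For regenerative processes, define
\[
Q_k:=\sum_{j\le k}X_j^2,\qquad
\widehat R_k:=\frac{\sum_{j\le k}\Lambda_j}{\sum_{j\le k}\Delta_j},\qquad
\widehat Q_k:=\sum_{j\le k}(\Lambda_j-\Delta_j\widehat R_k)^2.
\]
The studentized statistic of \cite{BA} after $k$ cycles is $S_k/\widehat Q_k^{1/2}$.

\begin{corollary}\label{cor:regen}
Suppose that $\E\Delta_1^p<\infty$ with $2<p<3$. Each clock in \eqref{eq:clocks} admits a coupling with $\D_n=O(n^\gamma\log^8n)$ almost surely. For the first clock, almost surely,
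\begin{equation}\label{eq:student}
\frac{S_k}{\widehat Q_k^{1/2}}=\frac{W(Q_k)}{Q_k^{1/2}}+O\bigl(k^{-(p-2)/(p-1)}\log^8k\bigr).
\end{equation}
\end{corollary}

\begin{remark}
The corresponding error in \cite[Theorem~7.1]{BA} is $o(k^{-(p-2)/(2p)})$, so the exponent is more than doubled. The time $Q_k$ depends on $W$, and $W(Q_k)/Q_k^{1/2}$ need not be exactly normal. What \eqref{eq:student} transfers are bounds that hold for Brownian motion at all large times simultaneously, such as those behind confidence sequences.
\end{remark}

\section{A matching lower bound for every clock}\label{sec:lower}

The next result allows the clock and the coupling to be chosen with full knowledge of the law.

\begin{theorem}\label{thm:lower}
Let $2<p<3$, and let $\rho_n>0$ satisfy $\rho_n=o(n^\gamma)$. There is a regenerative process with values and losses in $\{0,1\}$, and with $\E\Delta_1^p\le2(\E\Delta_1)^p<\infty$, such that for every cycle clock and every coupling,
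\[
\limsup_{n\to\infty}\frac{\D_n}{\rho_n}=\infty\qquad\text{almost surely}.
\]
\end{theorem}

Taking $T_j=X_j^2$ gives the same lower bound for self-normalized i.i.d.\ sums with $\E|X_1|^p<\infty$. When $p\ge3$, Corollary~\ref{cor:regen} can be applied with any moment order in $(2,3)$. Together, the two results therefore give the optimal exponent for every $p>2$.

\begin{corollary}
Let $p>2$. Consider the numbers $\alpha>0$ such that every process with $\E\Delta_1^p<\infty$ admits a cycle clock and a coupling with $\D_n=O(n^\alpha)$ almost surely. Their infimum is $\max\{0,(3-p)/(2p-2)\}$.
\end{corollary}

\begin{remark}
It matters that the clock is a function of the cycles. The Skorokhod embedding has zero error, but its times are generally not determined by the data. We do not determine whether a logarithmic factor is needed in Theorem~\ref{thm:upper}.
\end{remark}

\section{Proofs}\label{sec:proofs}

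\subsection{Proof of Theorem~\ref{thm:upper}}

By scaling, assume $\E T_1=1$. Let $\nu$ be the law of a step $(X_1,T_1)$, with generic point $(x,\tau)$. Constants $C,c>0$ depend only on $\nu$, $K$ and $p$. For $u\ge1$ and $0\le q\le1$,
\begin{equation}\label{eq:mom}
\int_{\tau\le u}\tau^{3/2}\,d\nu\le Cu^{(3-p)/2},\qquad
\int_{\tau>u}\tau^q\,d\nu\le Cu^{q-p/2}.
\end{equation}
For $u\ge2$, the second bound also holds with a factor $\log^2\tau$ on the left and $\log^2u$ on the right.

We first couple a block of $n$ steps, with $n$ large. Put
\[
a:=n^{2\gamma},\qquad L:=(n\log^8n)^{1/(p-1)},\qquad d(u):=u^{(3-p)/2}\log^2u.
\]
The length $a$ is a smoothing buffer, and $L$ separates the corrected scales from the uncorrected ones. Since $2\gamma<1/(p-1)<1$ and $(3-p)(p-1)<1$, for large $n$ we have
\begin{equation}\label{eq:scales}
a\log^2n\le L\le n/2,\qquad d(n)\le\sqrt L.
\end{equation}
A probability is \emph{negligible} if it is $O(n^{-q})$ for every $q$. A path $w$ is \emph{regular} if $|w(u)|\le2\sqrt u\log u$ for all $u\ge a$.

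\paragraph{The likelihood ratio of one step.}
For $u>\tau$, let
\[
r(u,y)=r_{x,\tau}(u,y):=\frac{\varphi_{u-\tau}(y-x)}{\varphi_u(y)}.
\]
If $\tau=0$, then $x=0$ and $r=1$. Otherwise, completing the square gives
\begin{equation}\label{eq:gauss}
r(u,y)=\sqrt{\frac u{u-\tau}}\exp\Bigl(\frac{x^2}{2\tau}-\frac{\zeta^2}2\Bigr),\qquad
\zeta=\zeta(u,y):=\sqrt{\frac{\tau}{u(u-\tau)}}\Bigl(y-\frac{ux}\tau\Bigr).
\end{equation}
Since $x^2\le K^2\tau$, it follows that
\begin{equation}\label{eq:rbound}
r(u,y)\le C\sqrt{\frac u{u-\tau}},\qquad
|\partial_yr(u,y)|\le\frac{C\sqrt\tau}{u-\tau}\,e^{-\zeta^2/4}.
\end{equation}

\begin{lemma}\label{lem:taylor}
If $u\ge3$ and $|y|\le2\sqrt u\log u$, then
\[
\Bigl|\int_{\tau\le u/2}r(u,y)\,d\nu-1\Bigr|\le Cu^{-p/2}\log^3u,\qquad
\Bigl|\int_{\tau\le u/2}\partial_yr(u,y)\,d\nu\Bigr|\le Cu^{-(p+1)/2}\log^2u.
\]
\end{lemma}

\begin{proof}
Put $z=x/\sqrt\tau$, $s=y\sqrt\tau/u$ and $t=\tau/u$. By \eqref{eq:gauss},
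\[
r=F(z,s,t):=(1-t)^{-1/2}\exp\Bigl(\frac{z^2}2-\frac{(z-s)^2}{2(1-t)}\Bigr).
\]
Each partial derivative of $F$ is bounded on $[-K,K]\times\mathbb R\times[0,1/2]$. Taylor's formula in $(s,t)$ gives
\begin{align*}
F&=1+zs+\tfrac12(z^2-1)(s^2-t)+O(|s|^3+|s|t+t^2),\\
\partial_sF&=z+(z^2-1)s+O(s^2+t).
\end{align*}
With $\lambda=y/u$, these identities become
\begin{align*}
r&=1+\lambda x+\tfrac12(\lambda^2-u^{-1})(x^2-\tau)+O\bigl((\tau/u)^{3/2}\log^3u\bigr),\\
u\,\partial_yr&=x+\lambda(x^2-\tau)+O\bigl(\tau^{3/2}u^{-1}\log^2u\bigr).
\end{align*}
Both $x$ and $x^2-\tau$ have $\nu$-mean zero. By \eqref{eq:mom}, their integrals over $\{\tau\le u/2\}$ are therefore $O(u^{(1-p)/2})$ and $O(u^{1-p/2})$. Also $\nu(\tau>u/2)=O(u^{-p/2})$ and $|\lambda|\le2u^{-1/2}\log u$. The first bound in \eqref{eq:mom} controls the remainders.
\end{proof}

\paragraph{Insertion and correction.}
For $b\in\{a,L\}$, put $U_b=U_b(\tau):=(\tau\vee b)+b$. For a path $w$ and $u>0$, define
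\[
H_u^b(w):=\int r\bigl(u\vee U_b,w(u\vee U_b)\bigr)\,d\nu,\qquad
N_u^b(w):=\int_{U_b<u}\partial_yr(u,w(u))\,d\nu.
\]
The first integrand is at most $C\sqrt{1+\tau/b}$. Hence $H_u^b$ is continuous in $u$, and $0<H_u^b\le C$. For $u\le2b$, $H^b_u$ is constant and $N_u^b=0$. Write
\[
H:=H^a_{2a},\qquad G:=H^L_{2L}.
\]

To \emph{insert} a step $(x,\tau)$ before a path $w$, take an independent Brownian motion $Z$, put $U=U_a(\tau)$, and form
\begin{equation}\label{eq:insert}
B(u):=\begin{cases}
x+w(u-\tau),&u\ge U,\\
Z(u)+(u/U)\bigl(B(U)-Z(U)\bigr),&u<U.
\end{cases}
\end{equation}
Suppose that $w$ is Brownian. Then $B(U)$ has density $\varphi_{U-\tau}(\cdot-x)$, and given $B(U)$ the path has the same conditional law as Brownian motion. So $B$ has density $r(U,B(U))$ with respect to $\Wm$. If the step is drawn independently from $\nu$, then $B$ has law $H\Wm$.

We define two corrections: a full one, indexed by $\kappa=0$, and a partial one, indexed by $\kappa=1$. For $u\ge2L$, put $M_u:=1+H_u^a-H_u^L$. The terms with $\tau\le L$ cancel in this difference. Thus, for every path,
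\begin{equation}\label{eq:M}
|M_u-1|\le C\int_{\tau>L}\sqrt\tau\,d\nu\le CL^{(1-p)/2}\le\tfrac12.
\end{equation}
Set
\[
\beta_u^0:=\frac{N_u^a}{H_u^a},\qquad
\beta_u^1:=\begin{cases}\beta_u^0,&u\le2L,\\ (N_u^a-N_u^L)/M_u,&u>2L,\end{cases}
\qquad \widetilde H:=\frac{M_{2L}}{H^a_{2L}}\,H,
\]
and
\[
e^\kappa(w)(v):=v\int_v^\infty\beta_u^\kappa(w)\,\frac{du}u,\qquad
\Psi^\kappa w:=w-e^\kappa(w).
\]

\begin{lemma}\label{lem:girsanov}
The maps $\Psi^\kappa$ are defined $\Wm$-almost everywhere, and $\widetilde H$ is a positive probability density. The map $\Psi^0$ sends $H\Wm$ to $\Wm$, and $\Psi^1$ sends $\widetilde H\Wm$ to $\Wm$. Moreover,
\begin{equation}\label{eq:logratio}
\log(H/\widetilde H)\le G-1+CL^{(1-p)/2}|G-1|.
\end{equation}
\end{lemma}

\begin{proof}
Under $\Wm$, the process $Y_s=sw(1/s)$ is a Brownian motion. We work in its filtration. By \eqref{eq:gauss}, for $\tau>0$,
\[
r(1/s,w(1/s))=\frac{\varphi_{1/\tau-s}(Y_s-x/\tau)}{\varphi_{1/\tau}(x/\tau)}.
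\]
On $0\le s\le1/U_b$, this is a martingale started at one, with differential $s^{-1}\partial_yr\,dY_s$. It is bounded by the $\nu$-integrable function $C\sqrt{1+\tau/b}$. The stochastic Fubini theorem therefore shows that $s\mapsto H^b_{1/s}$ is a martingale started at one, with differential $s^{-1}N^b_{1/s}\,dY_s$.

Let $\mathcal M^0_s=H^a_{1/s}$. Let $\mathcal M^1_s$ equal $M_{1/s}$ for $s\le1/(2L)$, and $M_{2L}H^a_{1/s}/H^a_{2L}$ afterwards. Both are positive continuous martingales started at one. They are constant after time $1/(2a)$, with terminal values $H$ and $\widetilde H$, and
\[
d\mathcal M_s^\kappa=\mathcal M_s^\kappa\,s^{-1}\beta_{1/s}^\kappa\,dY_s.
\]
By Girsanov's theorem, $Y_s-\int_0^st^{-1}\beta^\kappa_{1/t}\,dt$ is well defined and is a Brownian motion under the corresponding measure. Its time inversion is $\Psi^\kappa w$.

Finally, $H/\widetilde H=1+(G-1)/M_{2L}$. Now use $\log(1+t)\le t$ and \eqref{eq:M}.
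\end{proof}

Put $I^\kappa(w,v):=\int_v^\infty|\beta_u^\kappa(w)|\,du$. This bounds $|e^\kappa(w)(v')|$ for every $v'\ge v$.

\begin{lemma}\label{lem:size}
For regular $w$, $v\ge0$ and $\kappa\in\{0,1\}$,
\begin{equation}\label{eq:I}
I^\kappa(w,v)\le\psi(v):=C\,\frac{d(v\vee a)}{v\vee a}.
\end{equation}
With $\chi_{x,\tau}(w):=\sup_{\tau+a\le u\le\tau+L}e^{-\zeta(u,w(u))^2/4}$, we also have
\begin{equation}\label{eq:I1}
I^1(w,v)\le\psi(v)\mathbf 1_{\{v\le2L\}}+C\log n\int_{\tau>L\vee(v/2)}\sqrt\tau\,\chi_{x,\tau}(w)\,d\nu.
\end{equation}
\end{lemma}

\begin{proof}
Both drifts vanish for $u\le2a$. For $u>2a$, the set $\{U_a<u\}$ is the disjoint union of $\{\tau\le u/2\}$ and $\{\tau+a<u<2\tau\}$. In particular, Lemma~\ref{lem:taylor} gives $H_u^a\ge1/2$. For $u>2L$,
\begin{equation}\label{eq:near}
N_u^a-N_u^L=\int_{\tau>L,\ \tau+a<u\le\tau+L}\partial_yr(u,w(u))\,d\nu.
\end{equation}
By Lemma~\ref{lem:taylor}, \eqref{eq:rbound} and \eqref{eq:M}, both drifts therefore satisfy
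\[
|\beta_u^\kappa|\le Cu^{-(p+1)/2}\log^2u+C\int_{\tau+a<u<2\tau}\frac{\sqrt\tau}{u-\tau}\,d\nu.
\]
Integrate over $u\ge v$, where we may assume $v\ge a$. The second term contributes at most $C\int_{\tau>v/2}\sqrt\tau\log\tau\,d\nu$, so \eqref{eq:mom} gives \eqref{eq:I}. This also proves \eqref{eq:I1} for $v\le2L$. For $v>2L$, apply \eqref{eq:rbound} in \eqref{eq:near}, keeping the exponential factor, and use $\int_a^Ldt/t\le\log n$.
\end{proof}

For large $n$, the function $\psi$ is nonincreasing and at most one. Since $p<3$,
\begin{equation}\label{eq:sumpsi}
\sum_{0\le l\le4v}\psi(l/2)\le Cd(v),\qquad v\ge a.
\end{equation}

\paragraph{Two recursions.}
Take $n$ steps $(X_j,T_j)$ with law $\nu$ and Brownian motions $W',Z_1,\dots,Z_n$, all independent. For $\kappa\in\{0,1\}$, start from $W_n^\kappa:=W'$. For $j=n,\dots,1$, let $B_j^\kappa$ be obtained by inserting $(X_j,T_j)$ before $W_j^\kappa$ using $Z_j$, and set
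\[
e_j^\kappa:=e^\kappa(B_j^\kappa),\qquad W_{j-1}^\kappa:=B_j^\kappa-e_j^\kappa.
\]
The path $W_j^\kappa$ is independent of $(X_j,T_j,Z_j)$. By Lemma~\ref{lem:girsanov} and induction, each $W_j^0$ is Brownian and each $B_j^0$ has law $H\Wm$. The same induction shows that $W_j^1$ and $B_j^1$ have laws absolutely continuous with respect to $\Wm$, so the second recursion is almost surely well defined. The path $W_0^1$ will provide the approximation. The first recursion serves only for comparison.

Since $U_a(T_j)\le T_j+2a$, iterating \eqref{eq:insert} gives
\begin{equation}\label{eq:tele}
S_k+W_k^\kappa(t-V_k)-W_0^\kappa(t)=\sum_{j\le k}e_j^\kappa(t-V_{j-1}),\qquad t\ge V_k+2a.
\end{equation}
Let $\mathcal E$ be the event on which
\begin{align}
\sum_{j<l\le k}(T_l\wedge a)&\ge\frac{k-j}2-a&&\text{for all }0\le j\le k\le n,\label{eq:E1}\\
|B_j^0(u)|&\le\sqrt u\log u&&\text{for all }1\le j\le n,\ u\ge a.\label{eq:E2}
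\end{align}
Its complement has negligible probability. For \eqref{eq:E1}, there is $c>0$ with $\E\exp\{c(1/2-T_1\wedge a)\}\le1$ for all large $a$, so each inequality fails with probability at most $e^{-ca}$. For \eqref{eq:E2}, use $H\le C$ and the reflection principle on the intervals $[2^la,2^{l+1}a]$.

\begin{lemma}\label{lem:compare}
On $\mathcal E$, every $B_j^\kappa$ is regular, and
\begin{equation}\label{eq:compare}
|B_j^1(v)-W_{j-1}^0(v)|\le Cd(v\wedge n),\qquad v\ge a,\quad 1\le j\le n.
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta_i=B_i^1-B_i^0$, $\eta_i=e_i^1-e_i^0$ and $u_i=U_a(T_i)$. Then $\delta_n=0$. For $i<n$, \eqref{eq:insert} gives
\begin{equation}\label{eq:delta}
\delta_i(v)=\begin{cases}
(\delta_{i+1}-\eta_{i+1})(v-T_i),&v\ge u_i,\\
(v/u_i)\,\delta_i(u_i),&v\le u_i.
\end{cases}
\end{equation}
We use downward induction on $j$. Suppose that $B_i^1$ is regular for all $i>j$, so that $|\eta_i|\le2\psi$ for these $i$. Since $u_i-T_i=2a-T_i\wedge a$ and $u_{i+1}\ge2a$,
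\[
|\delta_i(u_i)|\le\Bigl(1-\frac{T_i\wedge a}{2a}\Bigr)|\delta_{i+1}(u_{i+1})|+2\psi(a),\qquad j\le i<n.
\]
Iterating and using \eqref{eq:E1}, we obtain, for $i\ge j$,
\[
|\delta_i(u_i)|\le2\psi(a)\sum_{l\ge0}e^{1/2-l/(4a)}\le Cd(a).
\]

Now fix $v\ge a$ and put $t=V_{j-1}+v$. Let $k\in\{j,\dots,n\}$ be the first index with $t-V_{k-1}<u_k$, or $k=n$ if there is none. By \eqref{eq:delta},
\[
|\delta_j(v)|\le Cd(a)+2\sum_{j<i\le k}\psi(t-V_{i-1}).
\]
If $k>j$, then $t\ge V_{k-1}+a$. Hence \eqref{eq:E1} gives $t-V_{i-1}\ge(k-i)/2$ for $j\le i\le k$, and in particular $k-j\le2(v\wedge n)$. By \eqref{eq:sumpsi}, $|\delta_j(v)|\le Cd(v\wedge n)$, with $C$ independent of $j$. Since $p>2$, this is at most $\sqrt v\log v$ for large $n$. Together with \eqref{eq:E2}, it shows that $B_j^1$ is regular and closes the induction. Finally, $|B_j^0-W_{j-1}^0|\le\psi\le1$.
\end{proof}

The next lemma is the main step. Each insertion leaves an uncorrected change of density of size about $L^{-p/2}$, but adds only about $L^{1-p}$ to the relative entropy.

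\begin{lemma}\label{lem:entropy}
We have $\KL(W_0^1\Vert\Wm)\le CnL^{1-p}\log^4n=C\log^{-4}n$.
\end{lemma}

\begin{proof}
Apply the data processing inequality first to $\Psi^1$ and then to the insertion of a random step:
\begin{align}
\KL(W_{j-1}^1\Vert\Wm)&\le\KL(B_j^1\Vert\widetilde H\Wm)
=\KL(B_j^1\Vert H\Wm)+\E\log(H/\widetilde H)(B_j^1)\notag\\
&\le\KL(W_j^1\Vert\Wm)+\E\log(H/\widetilde H)(B_j^1).\label{eq:chain}
\end{align}
The entropies are finite by induction, since $\KL(W_n^1\Vert\Wm)=0$ and $\log(H/\widetilde H)$ is bounded above. It suffices to bound the last expectation by $CL^{1-p}\log^4n$.

Write $G=G_1+G_2$, where
\[
G_1(w)=\int_{\tau\le L}r(2L,w(2L))\,d\nu,\qquad
G_2(w)=\int_{\tau>L}r(\tau+L,w(\tau+L))\,d\nu.
\]
Both terms are nonnegative, and $\E G(W_{j-1}^0)=1$ because $W^0_{j-1}$ is Brownian. On $\mathcal E$, the derivative bound in Lemma~\ref{lem:taylor} and \eqref{eq:compare} give
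\[
|G_1(B_j^1)-G_1(W_{j-1}^0)|\le CL^{-(p+1)/2}\log^2n\cdot d(2L)\le CL^{1-p}\log^4n.
\]

For $G_2$, fix $(x,\tau)$ with $\tau>L$. Put $u=\tau+L$ and $h=Cd(u)$, with $C$ from \eqref{eq:compare}, and let $r^*(y)=\sup_{|z|\le h}r(u,y+z)$. The function $r(u,\cdot)$ is unimodal, so
\[
\int_{\mathbb R}\bigl(r^*(y)-r(u,y)\bigr)\,dy=2h\max_yr(u,y)\le Ch\sqrt{u/L}.
\]
The integrand is nonnegative, and the density of $W_{j-1}^0(u)$ is at most $u^{-1/2}$. Therefore
\[
\E[r(u,B_j^1(u));\mathcal E]\le\E r^*(W^0_{j-1}(u))\le\E r(u,W_{j-1}^0(u))+Cd(2\tau)/\sqrt L.
\]
By \eqref{eq:mom}, the last term has integral at most $CL^{1-p}\log^2n$ over $\{\tau>L\}$. Since $G\le C$ and $\PP(\mathcal E^c)$ is negligible, we conclude that
\[
\E G(B_j^1)-1\le CL^{1-p}\log^4n.
\]

On regular paths, Lemma~\ref{lem:taylor} gives $|G_1-1|\le CL^{-p/2}\log^3n$. Also $G_2\le C\int_{\tau>L}\sqrt{\tau/L}\,d\nu\le CL^{-p/2}$. Thus the last term in \eqref{eq:logratio} has expectation at most $CL^{1/2-p}\log^3n$. Substitute these two bounds in \eqref{eq:chain} and sum over $j$.
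\end{proof}

It remains to show that the partial corrections move the path very little.

\begin{lemma}\label{lem:move}
With probability at least $1-C/n$, for every $k\le n$ and $t\ge V_k+2a$,
\[
\sum_{j\le k}|e_j^1(t-V_{j-1})|\le CL^{(3-p)/2}\log^4n\le Cn^\gamma\log^8n.
\]
\end{lemma}

\begin{proof}
Write $\overline W=W_0^0$ and $h=4\sqrt L\log n$. We work on the intersection of $\mathcal E$ with three events:
\begin{enumerate}
\item[(i)] $V_n\le n^2$.
\item[(ii)] The oscillation of $\overline W$ on each interval of length $3L$ in $[0,3n^2]$ is at most $\sqrt L\log n$.
\item[(iii)] For all integers $0\le t_0\le3n^2$ and $1\le m\le n^2$, and all $x\in\mathbb R$, the set
\[
A_{m,x}:=\{s\ge0:|\overline W(s+m)-\overline W(s)-x|\le h\}
\]
meets $[t_0,t_0+m]$ in measure at most $Ch\sqrt m\log^2n$.
\end{enumerate}
The first fails with probability at most $1/n$, and the second with negligible probability. For the third, note that on $[t_0,t_0+m]$ the process $\overline W(s+m)-\overline W(s)$, minus its initial value, is $\sqrt2$ times a Brownian motion. From any starting point, such a process spends expected time at most $h\sqrt m$ in an interval of length $h$. By Markov's inequality and the strong Markov property, this occupation time exceeds $2qh\sqrt m$ with probability at most $2^{-q}$, for every integer $q\ge1$. Take $q=\lceil\log^2n\rceil$ and a union bound over $t_0$, $m$ and the intervals $[lh,(l+1)h]$ with $|l|\le n^2$. The process leaves the union of these intervals with negligible probability. Hence (iii) also fails with negligible probability.

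For $\kappa=0$, the right side of \eqref{eq:tele} is $O(d(n))$, by \eqref{eq:I}, \eqref{eq:E1} and \eqref{eq:sumpsi}. Apply this with $k=j-1$ at the times $V_{j-1}+u$ and $V_{j-1}+2a$, and subtract. We have $|W^0_{j-1}(2a)|\le C\sqrt a\log n$. Using \eqref{eq:compare} and \eqref{eq:scales}, we obtain
\begin{equation}\label{eq:single}
B_j^1(u)=\overline W(V_{j-1}+u)-\overline W(V_{j-1}+2a)+O(\sqrt L),\qquad u\ge2a.
\end{equation}

Fix $k$ and a step $(x,\tau)$ with $L<\tau\le n^2$, and put $m=\lceil\tau\rceil$. Call an index $j$ \emph{active} if $|B_j^1(u)-x|\le\sqrt L\log n$ for some $u\in[\tau+a,\tau+L]$. In this range of $u$, we have $|ux/\tau-x|\le K\sqrt L$, and so
\[
|\zeta(u,y)|\ge\frac{|y-x|-K\sqrt L}{\sqrt{2L}}.
\]
Thus $\chi_{x,\tau}(B_j^1)\le1/n$ for inactive $j$.

If $j$ is active, then \eqref{eq:single} and (ii) show that the whole cell $[lL,(l+1)L)$ containing $V_{j-1}$ lies in $A_{m,x}$. By \eqref{eq:E1}, a cell contains $V_{j-1}$ for at most $5L$ indices $j$. The cells that meet $[V_k-2\tau,V_k]$ are covered by five of the intervals in (iii). Consequently,
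\begin{equation}\label{eq:count}
\sum_{j\le k:\ V_k-V_{j-1}\le2\tau}\chi_{x,\tau}(B_j^1)\le C\sqrt{L\tau}\log^3n.
\end{equation}
For $\tau>n^2$, we bound the same sum by $n$.

Now apply \eqref{eq:I1} to $B_j^1$ with $v=V_k-V_{j-1}+2a\ge(k-j)/2$, and sum over $j\le k$. By \eqref{eq:sumpsi} and \eqref{eq:count}, the total is at most
\[
Cd(L)+C\sqrt L\log^4n\int_{\tau>L}\tau\,d\nu+Cn\log n\int_{\tau>n^2}\sqrt\tau\,d\nu
\le CL^{(3-p)/2}\log^4n.
\]
Finally, $L^{(3-p)/2}=(n\log^8n)^\gamma$ and $\gamma<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We finish the coupling of one block, join blocks of increasing size, and then pass to probability one.

\medskip\noindent\textbf{One block.}
By Lemma~\ref{lem:entropy} and Pinsker's inequality, we can enlarge the space to carry a Brownian motion $W$ with $\PP(W\ne W_0^1)\le C\log^{-2}n$. Outside an event of negligible probability, $W$ and $W'$ oscillate by at most $\sqrt a\log n$ on intervals of length $2a$ in $[0,2n^2]$. On $\mathcal E$, regularity gives $|W_k^1(2a)|\le C\sqrt a\log n$ for $k<n$. Recall that $\sqrt a=n^\gamma$ and $\PP(V_n>n^2)\le1/n$. Combining these facts with \eqref{eq:tele} and Lemma~\ref{lem:move}, we get
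\begin{equation}\label{eq:block}
\max_{k\le n}|S_k-W(V_k)|+\sup_{t\ge0}|S_n+W'(t)-W(V_n+t)|\le Cn^\gamma\log^8n
\end{equation}
with probability at least $1-C\log^{-2}n$. Here $W'$ is a Brownian motion independent of the $n$ steps.

\medskip\noindent\textbf{All blocks.}
Fix a large $i_0$ and a Brownian motion $W^{[i_0]}=W$. For $i\ge i_0$, use the joint law just constructed with $n=2^i$. Given the past, draw $2^i$ steps and a path $W^{[i+1]}$ from the conditional law of the steps and $W'$ given that the approximating Brownian motion is $W^{[i]}$. By induction, $W^{[i]}$ is Brownian and independent of all earlier steps. The steps are therefore i.i.d.\ with law $\nu$.

The bound \eqref{eq:block} holds in all blocks with probability at least $1-C\sum_{i\ge i_0}i^{-2}>0$. On this event, call it $\mathcal A$, the errors add. For $k$ in block $i$,
\[
|S_k-W(V_k)|\le C\sum_{l=i_0}^i2^{l\gamma}l^8.
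\]
Thus $\D_n=O(n^\gamma\log^8n)$ on $\mathcal A$.

\medskip\noindent\textbf{Probability one.}
We use the following theorem \cite{Goldstein}; see also \cite[Chapter~4]{Thorisson}. If two laws of sequences in a Polish space agree on the tail $\sigma$-field, then they have a coupling in which the sequences almost surely coincide from some index on.

The sequence $(S_k,V_k)_k$ has trivial tail by the Hewitt--Savage law. The sequence of segments $(W(i+t))_{0\le t\le1}$ has trivial tail by Blumenthal's law and time inversion. Under $\PP(\cdot\mid\mathcal A)$, the law of each sequence is absolutely continuous with respect to its original law, so the two laws agree on the tail. Starting from $\PP(\cdot\mid\mathcal A)$, we can therefore attach a walk with the original law that eventually equals $(S_k,V_k)$, and a Brownian motion that eventually equals $W$. Since $V_k\to\infty$, this new pair satisfies the required bound almost surely.
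\end{proof}

\subsection{Proof of Corollary~\ref{cor:regen}}

\begin{proof}
Since $|X_j|\le\Delta_j$, both clocks satisfy the assumptions of Theorem~\ref{thm:upper}. For \eqref{eq:student}, the law of the iterated logarithm gives $S_k=O(\sqrt{k\log k})$, and hence $\widehat R_k-R=O(\sqrt{\log k/k})$. As in \cite{BA}, expanding the squares yields
\[
|\widehat Q_k-Q_k|\le\bigl(2|\widehat R_k-R|+|\widehat R_k-R|^2\bigr)\sum_{j\le k}\Delta_j^2=O(\sqrt{k\log k}).
\]
Since $Q_k\sim\sigma^2k$, replacing $\widehat Q_k$ by $Q_k$ changes the statistic by $O(k^{-1/2}\log k)$. Replacing $S_k$ by $W(Q_k)$ then costs $O(k^{\gamma-1/2}\log^8k)$, and $\gamma-1/2=-(p-2)/(p-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We choose a law with rare large negative rewards. Between them, the walk has a small positive drift, whatever the clock. We turn this drift into an excess of a nonnegative statistic, and compare with the same statistic for Brownian motion. The auxiliary notation in this proof is independent of that above.

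\medskip\noindent\textbf{The process.}
Choose integers $x_1=4<x_2<\cdots$ recursively. With $\pi_i:=2^{-i}x_i^{-p}$ and $b_i:=2/\pi_{i-1}$, require for $i\ge2$ that
\begin{equation}\label{eq:choice}
x_i\ge e^{b_i},\qquad \rho_k\le b_i^{-5}k^\gamma\quad\text{for all }k\ge x_i.
\end{equation}
Define the law of $X$ by
\[
\PP(X=-x_i)=\pi_i,\qquad
\PP(X=\pm1)=\frac12\Bigl(1-\sum_i\pi_i\pm\sum_i\pi_ix_i\Bigr)\ge\frac14.
\]
Then $\E X=0$ and $1\le\sigma^2\le\E|X|^p\le2$. A cycle has length $2|X|$. Its observations and losses all equal $0$ if $X>0$, and all equal $1$ if $X<0$. Thus $R=1/2$, the cycle reward is $X$, and $\E\Delta_1^p\le2^{p+1}\le2(\E\Delta_1)^p$. The cycle is a function of $X$, so every cycle clock has the form $T=g(X)$.

Fix a clock and a coupling. All asymptotics below are as $i\to\infty$, and we write $x,\pi,b$ for $x_i,\pi_i,b_i$. Call a step \emph{long} if $X\le-x$, and \emph{short} otherwise. Each short value has probability at least $\pi_{i-1}$, and $\E T\le2$. So short steps satisfy $|X|\le b$ and $T\le b$. By \eqref{eq:choice},
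\[
2^i\le b\le\log x,\qquad \E[|X|^l;\lng]\sim\pi x^l\quad(l=0,1,2).
\]
Put
\[
\varepsilon:=\pi x^2+\E[T;\lng],\qquad \theta:=\frac{20}x,\qquad h:=\theta^{-2},\qquad
n:=\lceil b^5x^{2p-2}\rceil,\qquad \delta:=\frac{x^{3-p}}{b^2}.
\]
Then $\varepsilon\to0$ and $\varepsilon\ge\pi x^2\ge x^{2-p}/b$. Since $2<p<3$, it follows that
\begin{equation}\label{eq:small}
\theta\log^3x=o(\pi x^2),\qquad \theta\delta=o(\varepsilon),\qquad b\sqrt{nh}=o(n\varepsilon),\qquad h=o(n).
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\PP(\D_{2n}\le\delta)\longrightarrow0.
\end{equation}
This suffices. Indeed, \eqref{eq:choice} gives $\rho_{2n}\le b^{-5}(2n)^\gamma\le2b^{-1/2}\delta$. Hence $\D_{2n}/\rho_{2n}\to\infty$ in probability, and almost surely along a subsequence.

\medskip\noindent\textbf{One stretch of short steps.}
Let $\E^*$ refer to i.i.d.\ steps conditioned to be short. Define
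\[
\phi:=\E^*e^{\mathrm i\theta X+\theta^2T/2},\qquad z:=(\phi-1)h/\sigma^2.
\]
Expand the exponential to second order, and use $\E X=\E(T-X^2)=0$. This gives
\[
\sigma^2z=\frac{\mathrm i\,\theta^{-1}\E[|X|;\lng]+\frac12\E[X^2-T;\lng]}{\PP(\sht)}+O(\theta b^3).
\]
By \eqref{eq:small},
\begin{equation}\label{eq:z}
\sigma^2\operatorname{Im}z\sim\frac{\pi x^2}{20},\qquad
\sigma^2\operatorname{Re}z=\pi x^2-\frac\varepsilon2+o(\varepsilon).
\end{equation}
In particular, $\varepsilon/100\le|z|\le\varepsilon$ for large $i$.

Let $N=\min\{k:V_k\ge h\}$ and $k_0=\lfloor h/\sigma^2\rfloor$. For short steps, $h\le V_N\le h+b$. Wald's identities give
\[
\E^*N\le\frac{h+b}{\E^*T},\qquad \E^*(V_N-N\E^*T)^2\le b^2\E^*N.
\]
Since $\E^*T\to\sigma^2$, we deduce $\E^*|N-k_0|=o(h)$.

The variables $Y_k=e^{\mathrm i\theta S_k+\theta^2V_k/2}$ have modulus at most $2$ for $k\le N$. Summing their conditional increments gives, for $0\le k\le\infty$,
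\begin{equation}\label{eq:dynkin}
\E^*Y_{k\wedge N}=1+(\phi-1)\E^*\sum_{l<k\wedge N}Y_l.
\end{equation}
Thus $\E^*Y_{k\wedge N}=1+O(\varepsilon)$ uniformly in $k$. The sums $\sum_{l<N}Y_l$ and $\sum_{l<k_0}Y_{l\wedge N}$ differ by at most $2|N-k_0|$. Hence $\E^*\sum_{l<N}Y_l=h/\sigma^2+o(h)$. Use this in \eqref{eq:dynkin} with $k=\infty$. Since $\theta^2V_N=1+O(\theta^2b)$, we obtain
\[
\E^*e^{\mathrm i\theta S_N}=e^{-1/2}(1+z)+o(\varepsilon).
\]

Define
\[
f(y):=1+\cos(\theta y-\arg z)\in[0,2],\qquad \bar f:=\E f(W(h))\in[1/3,2].
\]
Then $\E^*f(S_N)=\bar f+e^{-1/2}|z|+o(\varepsilon)$. By \eqref{eq:z},
\[
\PP(\lng)\,\E^*N\sim\frac{\pi x^2}{400\sigma^2}\le(1+o(1))\frac{|z|}{20}.
\]
Since $e^{-1/2}-1/10>1/2$, for large $i$ we have
\begin{align}
\E[f(S_N);\text{ steps }1,\dots,N\text{ are short}]
&=\E^*[f(S_N)\PP(\sht)^N]\notag\\
&\ge\E^*f(S_N)-2\PP(\lng)\E^*N\notag\\
&\ge\bar f+|z|/2\ \ge\ \bar f\,(1+\varepsilon/400).\label{eq:gain}
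\end{align}

\medskip\noindent\textbf{Amplifying the excess.}
Fix an integer $q\ge1$, and put $m=400(q+2)$. Constants may now depend on $q$. Starting after step $k$, form $m$ consecutive stretches, each ending as soon as its clock increment reaches $h$. Let $F_k$ be the product of the $m$ numbers $f(y)/\bar f$, where $y$ runs over the increments of $S$ on these stretches. Set $F_k=0$ instead if some stretch contains a long step or more than $4h$ steps.

By Hoeffding's inequality, a stretch of short steps needs more than $4h$ steps with probability at most $e^{-ch/b^2}=o(\varepsilon)$. The strong Markov property and \eqref{eq:gain} therefore give
\[
0\le F_k\le6^m,\qquad \E F_k\ge1+(q+2)\varepsilon-o(\varepsilon).
\]
The variable $F_k$ depends only on the next $\lfloor4mh\rfloor$ steps, so it is independent of step $k$. Consider
\[
A:=\sum_{k\le n}T_k\mathbf 1_{\{\text{step }k\text{ is short}\}}F_k.
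\]
Its variance is $O(nhb^2)$, and $\E[T;\sht]\ge\sigma^2-\varepsilon$. Using $\sigma^2\ge1$ and \eqref{eq:small}, we find
\begin{equation}\label{eq:A}
A\ge n\bigl(\sigma^2+(q+1)\varepsilon\bigr)-o_{\PP}(n\varepsilon).
\end{equation}

\medskip\noindent\textbf{Comparison with Brownian motion.}
Put $t_*:=n(\sigma^2+q\varepsilon)$ and
\[
\Phi(t):=\prod_{l=1}^m\frac{f\bigl(W(t+lh)-W(t+(l-1)h)\bigr)}{\bar f}.
\]
This process is nonnegative and bounded, with mean one. Its values at times more than $mh$ apart are independent. Hence
\begin{equation}\label{eq:Phi}
\int_0^{t_*}\Phi(t)\,dt=t_*+O_{\PP}(\sqrt{nh})=t_*+o_{\PP}(n\varepsilon).
\end{equation}
The short steps contribute at most $n\sigma^2+O_{\PP}(b\sqrt n)$ to $V_n$, and the long steps contribute at most $n\varepsilon$ in expectation. Markov's inequality gives $\PP(V_n>t_*)\le2/q+o(1)$. Moreover, with probability tending to one, $W$ oscillates by at most $\log^2x$ on every interval of length $(m+1)b$ in $[0,n^2]$.

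Suppose that this oscillation bound holds, that $V_n\le t_*$, and that $\D_{2n}\le\delta$. Let step $k\le n$ be short, and let $t\in[V_{k-1},V_k]$. If $F_k\ne0$, all its stretches end before step $2n$. Their endpoints have clock times within $(m+1)b$ of $t,t+h,\dots,t+mh$. Since $f$ is $\theta$-Lipschitz,
\[
\Phi(t)\ge F_k-C\theta(\delta+\log^2x)=F_k-o(\varepsilon),
\]
where the error term is deterministic. If $F_k=0$, the same inequality holds because $\Phi\ge0$. Integrate over the short steps, and use $\Phi\ge0$ on the rest of $[0,t_*]$. This yields
\[
\int_0^{t_*}\Phi(t)\,dt\ge A-o(n\varepsilon).
\]
By \eqref{eq:A} and \eqref{eq:Phi}, the last inequality has probability tending to zero. Therefore $\limsup_i\PP(\D_{2n}\le\delta)\le2/q$. Since $q$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

\end{document}
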